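\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\M{\mathcal{M}}
\def\gX{\mathcal{X}}
\def\gI{\mathcal{I}}
\def\gP{\mathcal{P}}
\def\gT{\mathcal{T}}
\def\sR{\mathbb{R}}
\def\sE{\mathbb{E}}
\def\grad{\mathrm{grad}}
\def\Retr{\mathrm{Retr}}
\def\St{\mathrm{St}}
\def\expm{\mathrm{expm}}

\title{A Distance-Free Convergence Proof for Riemannian Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Jawanpuria and Mishra (2024) established convergence rates for Riemannian coordinate descent and its linearized variant, with randomized or cyclic selection of coordinates. The cyclic case is the hard one, and their proof of it passes through inverse retractions and the Riemannian distance. We give a simpler proof that uses neither. We observe that one of their hypotheses forces the vector transport to preserve every coordinate line. An epoch can then be recorded as a square matrix, and the rate follows by comparing its rows with its diagonal. The proof needs one assumption fewer and bounds every inner iterate. For orthonormal bases, it lowers the dependence on the number of coordinates from quadratic to linear.
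\end{abstract}

\section{Introduction}

We study coordinate descent (CD) for the problem
\begin{equation}\label{eq:problem}
    \min_{X \in \M} f(X),
\end{equation}
where $\M$ is a Riemannian manifold and $f$ is differentiable, possibly nonconvex. A CD step moves along one of $m$ prescribed tangent vectors. On many matrix manifolds such a step changes only a few rows or entries of $X$, so it is much cheaper than a full gradient step \citep{shalit,gutman,han}.

In Euclidean space, the analysis of CD is classical for both the randomized and the cyclic rule \citep{nesterov,beck,wright}. The difficulty with the cyclic rule is that the $m$ partial derivatives of an epoch are evaluated at $m$ different points. On a manifold they also refer to different tangent spaces. \citet{gutman} handle this for the exponential map. \citet[Theorems 4.1--4.3]{han} treat general retractions, for two algorithms named RCD and RCDlin. Both papers compare each inner iterate with the first iterate of its epoch. The algorithm takes no step between these two points, so \citet{han} connect them by an inverse retraction. They estimate its size through the Riemannian distance, under an assumption made for that purpose.

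We prove the theorems of \citet{han} by applying the regularity of $f$ only along the steps that the algorithm takes. Our contributions are the following.
\begin{itemize}
    \item We show that their basis comparison hypothesis is rigid: the transport must carry each normalized basis vector to its counterpart, up to sign. The cyclic analysis then reduces to a triangle inequality in $\sR^m$.
    \item We obtain all their rates, with their stepsizes and without the distance assumption. The randomized constants are unchanged. The cyclic constant is at most theirs, once a misplaced factor in the latter is corrected. Remark~\ref{rmk:compare} shows by example that the correction is necessary.
    \item Rigidity also shows that the basis hypothesis fails for Givens rotations on the sphere. As a by-product, the same triangle inequality gives a cyclic rate on the Stiefel manifold without that hypothesis.
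\end{itemize}

\section{Preliminaries}

\textbf{Riemannian optimization.} The manifold $\M$ has finite positive dimension. Each tangent space $T_X\M$ carries an inner product $\langle\cdot,\cdot\rangle$ and a norm $\|\cdot\|$, from which we omit the base point. The gradient $\grad f(X)$ represents the differential of $f$ in this inner product. We write $\Retr_X : T_X\M \to \M$ for a retraction. An isometric vector transport is a family of linear isometries $\gT_Y^X : T_Y\M \to T_X\M$. No relation between different members of the family is assumed.

\textbf{Related works.} Appendix~\ref{app:related} reviews the earlier analyses and identifies what we take from them.

\textbf{Notations.} The index set is $\gI = \{0,\dots,m-1\}$, and $|\cdot|$ is the Euclidean norm on $\sR^m$. Following \citet{han}, a \emph{basis} is a spanning family $B_{\ell,X} \in T_X\M$, $\ell \in \gI$, which may be redundant. Let $E_{\ell,X} \coloneqq B_{\ell,X}/\|B_{\ell,X}\|$, with $E_{\ell,X} \coloneqq 0$ if $B_{\ell,X} = 0$. We set
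\begin{equation}\label{eq:proj}
    \gP_{\ell,X} V \coloneqq \langle V, B_{\ell,X}\rangle B_{\ell,X},
    \qquad\text{so that}\qquad
    \|\gP_{\ell,X} V\| = \|B_{\ell,X}\|^2\, |\langle V, E_{\ell,X}\rangle|.
\end{equation}

\section{Algorithms and Analysis}\label{sec:analysis}

\textbf{RCD and RCDlin.} Both algorithms run $K$ epochs of $S$ steps from a point $X_0$. Epoch $k$ starts at $X_k^0 = X_k$ and ends at $X_{k+1} = X_k^S$. Its step $s \in \{0,\dots,S-1\}$ selects an index $\ell = \ell_k^s$ and sets
\begin{equation}\label{eq:step}
    X_k^{s+1} = \Retr_{X_k^s}(U_k^s), \qquad U_k^s = -\eta\, \theta_k^s B_{\ell, X_k^s}.
\end{equation}
In RCD, $\theta_k^s$ is the coordinate derivative $a_k^s \coloneqq \langle \grad f(X_k^s), B_{\ell,X_k^s}\rangle$. In RCDlin, which is defined on matrix manifolds, it is the estimate $\mathrm{tr}(\nabla f(X_k)^\top B_{\ell,X_k^s})$ formed from the Euclidean gradient at the start of the epoch. The \emph{randomized} rule draws the indices independently and uniformly from $\gI$. The \emph{cyclic} rule takes $S = m$ and $\ell_k^s = s$.

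\subsection*{Convergence of RCD and RCDlin}

We state the results informally here; Appendix~\ref{app:proofs} has the hypotheses, constants and proofs. The two algorithms are treated together, since we use only that $\theta_k^s$ is comparable to $a_k^s$. Below, $L$ is the smoothness constant of $f$, the stepsize is of order $1/L$, and the gradient has a Lipschitz constant of order $L$.

\textbf{On randomized selection.} This case follows from the usual one-step descent estimate. We include it for completeness.

\begin{theorem}[Randomized RCD and RCDlin]\label{thm:random}
The randomized rule gives $\min_{k,s} \sE\|\grad f(X_k^s)\|^2 = O(mL/(KS))$.
\end{theorem}

\textbf{On cyclic selection.} To relate the bases at different points of a region $\gX$, \citet{han} assume that, for some $\upsilon > 0$,
\begin{equation}\label{eq:compare}
    \|\gP_{\ell,X} \gT_Y^X V\|^2 \geq \upsilon \|\gP_{\ell,Y} V\|^2
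    \qquad \text{for all } X, Y \in \gX,\ V \in T_Y\M,\ \ell \in \gI.
\end{equation}
Each side is the square of a linear functional of $V$, and a linear functional that is dominated by another is a multiple of it. This gives the key lemma.

\begin{lemma}[Rigidity]\label{lem:rigid}
If \eqref{eq:compare} holds, then $\gT_Y^X E_{\ell,Y} = \pm E_{\ell,X}$ and $\|B_{\ell,X}\|^4 \geq \upsilon \|B_{\ell,Y}\|^4$ for all $X, Y \in \gX$ and $\ell \in \gI$.
\end{lemma}

Thus transport does not change the absolute values of the coordinates of a tangent vector. List these values for the $m$ gradients of an epoch as the rows of an $m \times m$ matrix. Step $s$ acts on coordinate $s$, so the decrease of $f$ controls the diagonal. Consecutive rows are one step apart, so it also controls their differences. These two facts bound every row.

\begin{lemma}[Rows and diagonal]\label{lem:diag}
Let $v^0,\dots,v^{m-1} \in \sR^m$ and $d = (v^\ell_\ell)_{\ell \in \gI}$. Then $|v^r| \leq |d| + \sum_{s=0}^{m-2} |v^{s+1} - v^s|$ for every $r \in \gI$.
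\end{lemma}

\begin{theorem}[Cyclic RCD and RCDlin]\label{thm:cyclic}
The cyclic rule gives $\min_k \max_s \|\grad f(X_k^s)\|^2 = O(m^2L/K)$, with no assumption on the Riemannian distance. For orthonormal bases the bound is $O(mL/K)$.
\end{theorem}

\textbf{Comparison of the proofs.} For each $s$, the original proof inverts the retraction between $X_k^s$ and $X_k$ and converts the norm of the result into a distance. It splits that distance along the iterates and converts the pieces back into step lengths. It then projects the $m$ resulting estimates and rearranges a double sum. Lemmas~\ref{lem:rigid} and~\ref{lem:diag} replace all of these steps. In particular, $X_k$ need not lie in the image of $\Retr_{X_k^s}$.

\section{Conclusion}

Under the hypotheses of \citet{han}, the absolute coordinates of the gradient form a vector in a fixed Euclidean space, and this vector is Lipschitz along the steps of the algorithm. The cyclic rate is then elementary. Where their basis hypothesis fails, one may be able to check the Lipschitz property directly, as we do for the Stiefel manifold in Appendix~\ref{app:stiefel}.

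\begin{thebibliography}{99}

\bibitem[Beck and Tetruashvili(2013)]{beck}
A.~Beck and L.~Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM J. Optim.}, 23(4):2037--2060, 2013.

\bibitem[Cai et~al.(2022)]{cai}
X.~Cai, C.~Song, S.~J. Wright, and J.~Diakonikolas. Cyclic block coordinate descent with variance reduction for composite nonconvex optimization. arXiv:2212.05088, 2022.

\bibitem[Gutman and Ho-Nguyen(2023)]{gutman}
D.~H. Gutman and N.~Ho-Nguyen. Coordinate descent without coordinates: Tangent subspace descent on Riemannian manifolds. \emph{Math. Oper. Res.}, 48(1), 2023. arXiv:1912.10627.

\bibitem[Han et~al.(2024)]{han}
A.~Han, P.~Jawanpuria, and B.~Mishra. Riemannian coordinate descent algorithms on matrix manifolds. In \emph{ICML}, PMLR 235:17393--17415, 2024. arXiv:2406.02225.

\bibitem[Huang et~al.(2015)]{huang}
W.~Huang, K.~A. Gallivan, and P.-A. Absil. A Broyden class of quasi-Newton methods for Riemannian optimization. \emph{SIAM J. Optim.}, 25(3):1660--1685, 2015.

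\bibitem[Nesterov(2012)]{nesterov}
Yu.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 22(2):341--362, 2012.

\bibitem[Peng and Vidal(2023)]{peng}
L.~Peng and R.~Vidal. Block coordinate descent on smooth manifolds: Convergence theory and twenty-one examples. arXiv:2305.14744, 2023.

\bibitem[Shalit and Chechik(2014)]{shalit}
U.~Shalit and G.~Chechik. Coordinate-descent for learning orthogonal matrices through Givens rotations. In \emph{ICML}, 2014. arXiv:1312.0624.

\bibitem[Wright(2015)]{wright}
S.~J. Wright. Coordinate descent algorithms. \emph{Math. Program.}, 151:3--34, 2015.

\bibitem[Xu(2026)]{xu}
X.~Xu. Givens rotations for Stiefel manifold optimization. arXiv:2612.00854, 2026.

\bibitem[Yuan(2023)]{yuan}
G.~Yuan. A block coordinate descent method for nonsmooth composite optimization under orthogonality constraints. arXiv:2304.03641, 2023.

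\end{thebibliography}

\appendix

\section{A review of earlier analyses}\label{app:related}

\paragraph{Euclidean space.} The proof of Theorem~\ref{thm:random} is the standard argument of \citet{nesterov}, which \citet{han} also follow. For the cyclic rule, the plan of bounding the gradient by the decrease over an epoch, using Lipschitz continuity of the gradient, is due to \citet{beck}; see also \citet{wright}. We keep this plan. Linear dependence on $m$ is known for orthogonal Euclidean blocks, including for nonconvex composite objectives \citep{cai}.

\paragraph{General manifolds.} The closest work is \citet{han}, from which we take the algorithms, hypotheses and stepsizes. We know of no other proof of their cyclic theorems. \citet{gutman} use parallel transport to the start of the epoch, with a condition on the transported subspaces that applies while the iterates remain within a given distance. \citet{peng} avoid parallel transport, in the setting where the blocks are the factors of a product of embedded manifolds. Transports that preserve a chosen frame are known as transports by parallelization \citep{huang}. Lemma~\ref{lem:rigid} says that, up to signs, \eqref{eq:compare} permits no others. This observation and its use are what we add. Lemma~\ref{lem:diag} is an ordinary telescoping argument.

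\paragraph{Orthogonality constraints.} \citet{shalit} analyze randomly chosen Givens rotations on the orthogonal group, and \citet{yuan} analyzes updates of blocks of rows on the Stiefel manifold. \citet{xu} studies cyclic Givens rotations with exact minimization for least squares. The expression for the coordinate derivatives in Appendix~\ref{app:stiefel} appears in \citet{han} and \citet{xu}.

\section{Formal developments and proofs for Section~\ref{sec:analysis}}\label{app:proofs}

\subsection{Developments}

As in \citet{han}, the analysis takes place in a neighbourhood $\gX \subseteq \M$ that contains the iterates. Let $f^*$ be a lower bound for $f$ on $\gX$, and let $\Delta_0 \coloneqq f(X_0) - f^*$.

\begin{assumption}\label{ass:basic}
There are constants $c_b, c_p, L > 0$ and $0 < \omega_0 \leq \omega_1$ with the following properties, where $X \in \gX$, $U \in T_X\M$ and $\ell \in \gI$ are arbitrary.
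\begin{enumerate}[(a),noitemsep]
    \item $\|B_{\ell,X}\|^2 \leq c_b$ and $\sum_{j \in \gI} \|\gP_{j,X} U\|^2 \geq c_p \|U\|^2$.
    \item $f(\Retr_X(U)) \leq f(X) + \langle \grad f(X), U\rangle + \frac{L}{2}\|U\|^2$ whenever $\Retr_X(U) \in \gX$.
    \item At every step, $\theta_k^s = \omega_k^s a_k^s$ for some $\omega_k^s \in [\omega_0,\omega_1]$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:cyclic}
There is an isometric vector transport on $\gX$ that satisfies \eqref{eq:compare} and, for a constant $L_g$,
\begin{equation}\label{eq:lip}
    \|\grad f(X) - \gT_Y^X \grad f(Y)\|^2 \leq L_g \|U\|^2
    \qquad\text{whenever } X \in \gX,\ Y = \Retr_X(U) \in \gX.
\end{equation}
\end{assumption}

\begin{remark}
Parts (a) and (b) are Assumption F.1 of \citet{han}. Part (c) is their hypothesis on RCDlin (see Remark~\ref{rmk:compare}), and RCD satisfies it with $\omega_0 = \omega_1 = 1$. Assumption~\ref{ass:cyclic} consists of the last two parts of their Assumption F.3. Their cyclic proofs and constants also use its first part,
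\[
    \vartheta_0\|U\|^2 \leq \mathrm{dist}^2(X,\Retr_X(U)) \leq \vartheta_1\|U\|^2,
\]
which we drop.
\end{remark}

Throughout this appendix, $\rho \coloneqq \omega_1/\omega_0$ and the stepsize is $\eta = \omega_0/(Lc_b\omega_1^2)$. Let $c_u$ be the least constant such that $\sum_{\ell} \|\gP_{\ell,X} U\|^2 \leq c_u \|U\|^2$ on $\gX$. This is not a new hypothesis, since \eqref{eq:proj} gives $c_u \leq m c_b^2$. For orthonormal bases, $c_u = 1$ and we may take $c_b = c_p = 1$.

\medskip
\noindent\textbf{Theorem~\ref{thm:random}} (Formal)\textbf{.}
\textit{Under Assumption~\ref{ass:basic}, the randomized rule with any $S \geq 1$ satisfies}
\[
    \frac{1}{KS} \sum_{k=0}^{K-1} \sum_{s=0}^{S-1} \sE\|\grad f(X_k^s)\|^2 \leq \frac{2Lc_b^2\rho^2 m \Delta_0}{c_p KS}.
\]

\noindent\textbf{Theorem~\ref{thm:cyclic}} (Formal)\textbf{.}
\textit{Under Assumptions~\ref{ass:basic} and~\ref{ass:cyclic}, the cyclic rule satisfies}
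\[
    \frac{1}{K} \sum_{k=0}^{K-1} \max_{0 \leq s < m} \|\grad f(X_k^s)\|^2 \leq \frac{C\Delta_0}{K},
    \qquad
    C \coloneqq \frac{4L}{c_p}\Big( \frac{c_b^2\rho^2}{\upsilon} + \frac{(m-1)c_u L_g}{L^2} \Big).
\]

\begin{remark}[Recovering the original statements]\label{rmk:compare}
A minimum is at most an average. Hence Theorem~\ref{thm:random} gives Theorem 4.1 of \citet{han} (take $\rho = S = 1$) and the randomized part of their Theorem 4.3, with the same constants. Their Theorem 4.2 ($\rho = 1$) and the cyclic part of their Theorem 4.3 have a constant of the form
\[
    C_\gamma = \frac{4Lc_b^2\rho^2}{c_p\upsilon}\Big(1 + \gamma\,\frac{m^2 L_g \vartheta_1}{L^2\vartheta_0}\Big).
\]
We have $c_u \leq mc_b^2$, $\rho \geq 1$ and $\vartheta_1 \geq \vartheta_0$. Also $\upsilon \leq 1$, by Lemma~\ref{lem:rigid} with $X = Y$. Therefore $C \leq C_1$.

Three details of the printed statements need correction. The examples below use $\M = \sR$, $f(x) = x^2/2$, $\Retr_x(u) = x+u$ and the identity transport, so that $L = L_g = \upsilon = \vartheta_0 = \vartheta_1 = 1$.
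\begin{enumerate}[(i)]
    \item The printed constant has $\gamma = 1/c_b$, but the original argument yields $\gamma = 1$: the bound $\|\gP_{\ell,X}U\| \leq c_b\|U\|$ is squared there without squaring $c_b$. The two values agree when $c_b = 1$, which a common rescaling of the basis achieves without changing the iterates. In general the printed value is false. For RCD with $m = 4$ and all $B_{\ell,x} = 8$, we have $c_b = 64$, $c_p = 4c_b^2$ and $C_{1/c_b} = 5/4$. Taking $K = 1$ and $X_0 = 1$ would give $1 \leq 5/8$.
    \item The gradient norm in their Theorem 4.2 must be squared. Otherwise the bound fails for $K = 1$ and small $X_0 \neq 0$.
    \item Their RCDlin hypothesis is written as $\omega_0 a^2 \leq \theta a \leq \omega_1 a^2$. For $a \neq 0$ this is Assumption~\ref{ass:basic}(c). For $a = 0$ their proof, which uses $\theta^2 \leq \omega_1^2 a^2$, takes it to mean $\theta = 0$, and so do we. Without this reading, cyclic RCDlin with $m = 2$, $B_{\ell,x} = 1$ and $\omega_0 = \omega_1 = 1$ would be admissible. It runs through $1, 0, -1, 0, 1, \dots$ and has $|f'(X_k)| = 1$ for all $k$.
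\end{enumerate}
\end{remark}

\subsection{Proofs}

\begin{lemma}[Descent]\label{lem:descent}
Under Assumption~\ref{ass:basic}, consider a step \eqref{eq:step} from $X$ with index $\ell$ and tangent vector $U$. Let $\delta = f(X) - f(\Retr_X(U))$. Then
\[
    L\|U\|^2 \leq 2\delta \qquad\text{and}\qquad \|\gP_{\ell,X}\,\grad f(X)\|^2 \leq 2Lc_b^2\rho^2\,\delta.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Write $\theta = \omega a$ and $q = -\langle \grad f(X), U\rangle = \eta\omega a^2$. Since $Lc_b\eta\omega \leq 1$, we have $L\|U\|^2 \leq Lc_b\eta^2\omega^2a^2 \leq q$. Smoothness gives $\delta \geq q - \frac{L}{2}\|U\|^2 \geq q/2$, and the first claim follows. For the second, $\|\gP_{\ell,X}\,\grad f(X)\|^2 \leq c_b a^2 \leq c_b q/(\eta\omega_0) = Lc_b^2\rho^2 q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The index $\ell_k^s$ is uniform and independent of $X_k^s$. By Assumption~\ref{ass:basic}(a) and Lemma~\ref{lem:descent},
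\[
    \frac{c_p}{m}\,\sE\|\grad f(X_k^s)\|^2
    \leq \sE\|\gP_{\ell_k^s,X_k^s}\,\grad f(X_k^s)\|^2
    \leq 2Lc_b^2\rho^2\,\sE[f(X_k^s) - f(X_k^{s+1})].
\]
Sum over $k$ and $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
The isometry $\gT_Y^X$ is invertible because the tangent spaces have equal dimension. With $B = B_{\ell,Y}$ and $W = (\gT_Y^X)^{-1}B_{\ell,X}$, condition \eqref{eq:compare} reads
\[
    \|W\|^2\langle V, W\rangle^2 \geq \upsilon\|B\|^2\langle V, B\rangle^2 \qquad\text{for all } V \in T_Y\M.
\]
Taking $V = B$ and applying Cauchy--Schwarz gives $\|W\|^4 \geq \upsilon\|B\|^4$, the second claim. Since $X$ and $Y$ may be exchanged, $B$ and $W$ are both zero or both nonzero. Every $V$ orthogonal to $W$ is orthogonal to $B$, so $B$ is a multiple of $W$. This proves the first claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
Telescope entry $\ell$ from row $\ell$ to row $r$. This gives $v^r - d = \sum_{s=0}^{m-2} \Sigma_s (v^{s+1} - v^s)$, where each $\Sigma_s$ is a diagonal matrix with entries in $\{0, 1, -1\}$. Apply the triangle inequality.
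\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
Fix any $Z \in \gX$. For $X \in \gX$ and $V \in T_X\M$, define $[V] \in \sR^m$ by
\[
    [V]_\ell \coloneqq \|B_{\ell,Z}\|^2\, |\langle V, E_{\ell,X}\rangle|.
\]
By Lemma~\ref{lem:rigid}, transporting $V$ does not change $[V]$. Moreover,
\begin{equation}\label{eq:coords}
    c_p\|V\|^2 \leq \big|[V]\big|^2 \leq c_u\|V\|^2,
    \qquad
    [V]_\ell^2 \leq \upsilon^{-1}\|\gP_{\ell,X}V\|^2.
\end{equation}
Indeed, the first two bounds hold at $Z$, where $[V]_\ell = \|\gP_{\ell,Z}V\|$, and hence everywhere by transport. The third follows from \eqref{eq:proj} and $\|B_{\ell,Z}\|^4 \leq \upsilon^{-1}\|B_{\ell,X}\|^4$.

Fix an epoch $k$. Put $D = f(X_k) - f(X_{k+1})$, $g_s = \grad f(X_k^s)$ and $v^s = [g_s]$. Step $s$ uses index $s$, so \eqref{eq:coords} and Lemma~\ref{lem:descent} bound the diagonal $d = (v_s^s)_s$ and the steps:
\[
    |d|^2 \leq \frac{2Lc_b^2\rho^2}{\upsilon}D,
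    \qquad
    \sum_{s=0}^{m-1}\|U_k^s\|^2 \leq \frac{2D}{L}.
\]
Let $\gT$ be the transport from $X_k^{s+1}$ to $X_k^s$. The reverse triangle inequality in each entry, followed by \eqref{eq:coords} and \eqref{eq:lip}, gives
\[
    |v^s - v^{s+1}| = \big|[g_s] - [\gT g_{s+1}]\big| \leq \big|[g_s - \gT g_{s+1}]\big| \leq \sqrt{c_uL_g}\,\|U_k^s\|.
\]
By Lemma~\ref{lem:diag} and Cauchy--Schwarz, for every $r \in \gI$,
\[
    c_p\|g_r\|^2 \leq |v^r|^2 \leq 2|d|^2 + 2(m-1)c_uL_g\sum_{s=0}^{m-2}\|U_k^s\|^2 \leq c_p\,C D.
\]
Take the maximum over $r$ and sum over $k$.
\end{proof}

\section{Additional developments on the Stiefel manifold}\label{app:stiefel}

This appendix is not needed for the proofs above. On $\St(n,p) = \{X \in \sR^{n\times p} : X^\top X = I_p\}$ with $n \geq 2$ and the Frobenius metric, \citet{han} use the $m = n(n-1)/2$ vectors $H_{ij}X$, where $H_{ij} = e_ie_j^\top - e_je_i^\top$ and $i < j$. An RCD step is the Givens rotation $X \mapsto \expm(-\eta a H_{ij})X$, where $a = \langle \nabla f(X), H_{ij}X\rangle$.

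By Lemma~\ref{lem:rigid}, condition \eqref{eq:compare} forces the squared cosine between two basis vectors to be constant on $\gX$. On the sphere $\St(3,1)$, the squared cosine between $H_{12}x$ and $H_{13}x$ is
\[
    \frac{x_2^2x_3^2}{(x_1^2+x_2^2)(x_1^2+x_3^2)},
\]
which is constant on no open set. So neither Theorem~\ref{thm:cyclic} nor the original cyclic theorems apply there. Lemma~\ref{lem:diag} still does.

\begin{proposition}\label{prop:stiefel}
Suppose that $\nabla f$ is $L_f$-Lipschitz on the convex hull of $\St(n,p)$, and that $\|\nabla f\| \leq G$ on $\St(n,p)$ with $G > 0$. Let $\beta = 2(L_f+G)$ and $\Delta_0 = f(X_0) - \min_{\St(n,p)} f$. From any initial point, cyclic RCD with $\eta = 1/\beta$ satisfies
\[
    \min_{0 \leq k < K}\ \max_{0 \leq s < m} \|\grad f(X_k^s)\|^2 \leq \frac{4\beta m\Delta_0}{K}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:stiefel}]
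The first two derivatives of $X(t) = \expm(tH_{ij})X$ have norm at most $\sqrt2$. Hence
\[
    f(X(t)) \leq f(X) + \langle \nabla f(X), X(t) - X\rangle + L_f t^2 \leq f(X) + ta + \tfrac{\beta}{2}t^2,
\]
and the step $t = -a/\beta$ decreases $f$ by at least $a^2/(2\beta)$.

Let $\Phi(X) \in \sR^m$ list the coordinate derivatives at $X$. They are the entries above the diagonal of $\nabla f(X)X^\top - X\nabla f(X)^\top$. For the step $Y = X(-a/\beta)$ we therefore have
\[
    |\Phi(Y) - \Phi(X)| \leq \sqrt2\,\|\nabla f(Y)Y^\top - \nabla f(X)X^\top\| \leq \sqrt2\,(L_f+G)\|Y - X\| \leq |a|.
\]
Since $H_{ij}X$ is tangent, we may replace $\nabla f(X)$ by $g = \grad f(X)$ in $\Phi(X)$. As $X^\top g$ is skew-symmetric,
\[
    |\Phi(X)|^2 = \tfrac12\|gX^\top - Xg^\top\|^2 = \|g\|^2 + \|X^\top g\|^2 \geq \|g\|^2.
\]
Apply Lemma~\ref{lem:diag} to $v^s = \Phi(X_k^s)$, whose diagonal is $d = (a_k^s)_s$. For every $r \in \gI$,
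\[
    \|\grad f(X_k^r)\|^2 \leq (1+\sqrt{m-1})^2|d|^2 \leq 2m|d|^2 \leq 4\beta m\,\big(f(X_k) - f(X_{k+1})\big).
\]
Sum over $k$.
\end{proof}

\end{document}
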